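# The Inner Level of a Weakly Sharp Bilevel Variational Inequality Costs Θ(log log 1/ε) Operator Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for bilevel variational inequalities (BVIs) evaluate the inner operator at every iteration because its solution set is unknown. We ask how many evaluations it takes to learn this set before the outer operator is revealed. We work in the model of Khalafi and Boob, where the inner operator is monotone, weakly sharp, possibly discontinuous, and observed with noise. For fixed conditioning and confidence, $\Theta(\min\{n,\log\log(n/\epsilon)\})$ evaluations are necessary and sufficient to recover the entire solution set in $\mathbb R^n$ to Hausdorff distance $\epsilon$. Any monotone outer problem can then be solved at single-level cost with no further inner evaluations. A single nearly feasible point costs $\Theta(\min\{n,\log\log(1/\epsilon)\})$ evaluations and is found by a method that uses only projections and linear minimization. When noise dominates, we also determine the coefficient of $\log\log(1/\epsilon)$ up to an absolute constant. The previous inner complexity in this model was $\mathcal O(\epsilon^{-2})$, and restarting gives only $\log(1/\epsilon)$.

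## 1 Introduction

Let $X\subset\mathbb R^n$ be compact and convex, and let $F,H:X\to\mathbb R^n$ be monotone. The solution set of the *inner* problem is

$$X_F^*=\{x^*\in X:\ \langle F(x^*),x-x^*\rangle\ge0\ \ \forall x\in X\},$$

and the BVI is

$$\text{find }x^*\in X_F^*\ \text{ with }\ \langle H(x^*),x-x^*\rangle\ge0\quad\forall x\in X_F^*.\tag{1.1}$$

Khalafi and Boob [14] study (1.1) when both operators are noisy and discontinuous, and they count calls to $F$ and to $H$ separately. Since $X_F^*$ is not available for projection, their method R-OpEx works with $F+\eta H$. It needs $\mathcal O(\epsilon^{-4})$ calls to each operator in general, and $\mathcal O(\epsilon^{-2})$ when the inner problem is weakly sharp with a known threshold.

We ask what it costs, under that sharpness assumption, to remove the obstacle altogether: **how many calls to $F$ does it take to learn $X_F^*$ itself?**

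The value of $F$ at one solution determines the closure of $X_F^*$. For Lipschitz $F$, a value near a solution is almost as good. For discontinuous $F$ it is not, and one might expect each further digit of accuracy to need new calls. We show that doubling the number of digits costs only a constant number of calls.

**Related work: Bilevel variational inequalities.** For deterministic Lipschitz operators, Samadi and Yousefian [19] obtain complexity $\mathcal O(\epsilon^{-1})$ under weak sharpness. Recent variance-reduced [8] and fast diagonal [2] methods have polynomial rates under sharpness-type conditions. All of these return a point and call $F$ throughout the run. We do not compare with the strongly monotone rates of [14]. The case $F\equiv0$, $H(x)=x-b$ contains mean estimation, so rates better than $\epsilon^{-1}$ cannot hold there.

**Sharp problems.** Finite termination under weak sharpness is classical for continuous operators [3, 16]. Closest to our work, Iusem, Jofré and Thompson [12] show that after finitely many stochastic iterations, any solution of an auxiliary linear problem solves the VI. Zhou et al. [21] show that stochastic mirror descent reaches a sharp minimum in finite time. Without continuity, the standard guarantee is linear convergence by restarts [20]. Charisopoulos and Davis [6] obtain local superlinear convergence, but they need semismoothness, exact oracles, the optimal value, and up to about $n$ calls per step.

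**Tools.** We use exact regularization [10], the perceptron argument [18], probabilistic bisection [4], Ekeland's principle [9], and confidence boosting by a metric median [17]. Bisection over a logarithmic scale also appears in parameter-free optimization [5]. The update in Algorithm 2 resembles a Douglas–Rachford step [15], and our lower bound masks the oracle at random as in [1].

**Contributions:**

**First**, we find a point within $\epsilon$ of $X_F^*$ in $\mathcal O(\log\log(1/\epsilon))$ calls. The bound is global and dimension-free, and it needs no continuity.

**Second**, we recover the whole set in $\mathcal O(\log\log(n/\epsilon))$ calls, and its closure exactly in $\mathcal O(n)$ calls. This reduces (1.1) to a single-level problem for every $H$ at once.

**Finally**, we prove matching lower bounds for all randomized methods. To our knowledge, both the upper and the lower bounds are new even for deterministic single-level problems.

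*Table 1: Complexity under weak sharpness, for fixed conditioning and confidence.*

| Method | Noisy $F$ | Discontinuous $F$ | Calls to $F$ | Calls to $H$ | Output |
|---|---|---|---|---|---|
| [19] | no | no | $\epsilon^{-1}$ | $\epsilon^{-1}$ (smooth, exact) | BVI point |
| R-OpEx [14] | yes | yes | $\epsilon^{-2}$ | $\epsilon^{-2}$ | BVI point |
| Restarts [20] | no | yes | $\log(1/\epsilon)$ | – | inner point |
| Algorithm 1 | yes | yes | $\log\log(1/\epsilon)$ | – | inner point |
| Algorithm 2 | yes | yes | $\min\{n,\log\log(n/\epsilon)\}$ | $\epsilon^{-2}$ | inner set and BVI point |

**Outline:** Section 2 fixes the model and Section 3 describes the method. Section 4 states the results and Section 5 discusses their limits. All proofs are in the Appendix.

## 2 Notation and preliminaries

Norms are Euclidean, $\mathrm{proj}$ is the Euclidean projection, and $D>0$ is the diameter of $X$. Throughout, $0<\epsilon\le D/4$ and $0<\delta\le1/3$. Unlabeled logarithms are in base 2. The symbols $\mathcal O$ and $\Omega$ hide absolute constants unless stated otherwise. All maps and selections are Borel measurable.

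**Convergence criteria.** For $Z\subseteq X$ let $\mathrm{Gap}(x,F,Z)=\sup_{y\in Z}\langle F(y),x-y\rangle$. The feasibility gap is $\mathrm{Gap}(x,F,X)$ and the optimality gap is $\mathrm{Gap}(x,H,X_F^*)$. We assume $X_F^*\ne\emptyset$. This set need not be closed, so we put $S=\mathrm{cl}\,X_F^*$ and $d(x)=\mathrm{dist}(x,S)$.

**Stochastic oracle.** We assume $\|F(x)\|\le C_F$ on $X$. A call at $x\in X$ draws a fresh sample $\xi$ and returns $\mathfrak F(x,\xi)$, which has mean $F(x)$ and satisfies $\mathbb E\|\mathfrak F(x,\xi)-F(x)\|^2\le\sigma_F^2$. Only oracle calls are counted.

**Definition 1** (weak sharpness, as in [14, Definition 3]). The inner problem is $\alpha$-weakly sharp if

$$\langle F(x^*),x-x^*\rangle\ge\alpha\,d(x)\qquad\forall x\in X,\ x^*\in X_F^*.$$

We assume this with $0<\alpha\le C_F$. Methods know $X,\alpha,C_F$ and $\sigma_F$. Put

$$\kappa=C_F/\alpha,\qquad \nu=(C_F^2+\sigma_F^2)/\alpha^2 .$$

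In the lemmas, algorithms and proofs we divide the oracle by $\alpha$. Thus $\alpha=1$, $\|F\|\le\kappa$ and $\mathbb E\|\mathfrak F\|^2\le\nu$.

**Lemma 1.** *The set $S$ is convex. Fix any $x^*\in X_F^*$, and let $c=F(x^*)$ and $\phi(x)=\langle c,x-x^*\rangle$. For all $x\in X$ and $s\in S$,*

$$d(x)\le\phi(x)=\langle c,x-s\rangle\le\kappa\,d(x),\tag{2.1}$$

$$d(x)\le\langle F(x),x-s\rangle .\tag{2.2}$$

*Moreover, $d(x)\le\mathrm{Gap}(x,F,X)\le\kappa\,d(x)$.*

## 3 The normal-learning method

The method learns the vector $c$, whose negative is normal to $X$ along $S$. A guess $w$ for $c$ proposes a point $z\in X$. If the proposal is bad, then looking at $S$ on the scale $d(z)$ gives a direction that improves $w$ by a fixed amount. Hence only $\mathcal O(\kappa^2)$ scales are ever needed, and bisection finds each of them among the $\log(D/\epsilon)$ possible scales.

Two subroutines make all the oracle calls. Both run stochastic approximation on the regularized operator $F(x)+(x-q)/r$, from any $x_1\in X$:

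$$x_{k+1}=\mathrm{proj}_X\Big(\big(1-\tfrac1k\big)x_k+\tfrac1k\big(q-r\,\mathfrak F(x_k,\xi_k)\big)\Big).\tag{3.1}$$

**Lemma 2.** *For $q\in\mathbb R^n$, $r>0$ and $\theta\in(0,1]$, a procedure $\mathsf{Project}(q,r,\theta)$ returns a point of $X$ after $\mathcal O(\nu\theta^{-2}\log(1/\delta))$ calls. If $d(q)\le r$, this point is within $\theta r$ of $\mathrm{proj}_S(q)$ with probability at least $1-\delta$.*

**Lemma 3.** *Let $z\in X$, $0<\tau\le D$, $\bar d=\max\{d(z),\tau\}$ and $t=\log\bar d$. Let $U\supseteq[t-1,t+2]$ be a known finite union of bounded intervals, of total length $|U|$. A procedure $\mathsf{Scale}(z,\tau)$ makes $\mathcal O(\nu\log(|U|/\delta))$ calls and returns $h\in[\bar d,8\bar d]$ with probability at least $1-\delta$.*

By default $U=[\log\tau-1,\log D+2]$. In each algorithm below, the subroutines are run with failure probability $\delta$ divided by the maximal number of subroutine calls. If the round limit is reached, the output is arbitrary.

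> **Algorithm 1 (one point).** Set $w=0$, $\tau=\epsilon/8$ and $J=\lceil\log(16\kappa)\rceil$. Repeat at most $\lfloor2304\kappa^2\rfloor+1$ times:
> 1. Choose $z\in\arg\min_{x\in X}\langle w,x\rangle$ and set $h=\mathsf{Scale}(z,\tau)$.
> 2. If $h\le8\tau$, return $z$.
> 3. Set $y_0=z$ and $y_{i+1}=\mathsf{Project}(y_i,2^{-i}h,\tfrac12)$ for $0\le i<J$.
> 4. Set $w\leftarrow w+(z-y_J)/h$.

To recover the whole set, a guess $w$ must propose a set. We use

$$E_w=\{x\in X:\ \langle w,y-x\rangle+\tfrac13\|y-x\|\ge0\ \ \forall y\in X\},\qquad K_w=\mathrm{conv}\,E_w.$$

Both sets are nonempty and compact, and computing them takes no oracle calls. We will show that one test at the centroid of $K_w$ (taken in its affine hull) either improves $w$ or certifies that $K_w$ is close to $S$.

> **Algorithm 2 (the whole set).** Set $w=0$, $\tau=\epsilon/(48n\kappa^2)$, $\theta=1/(648\kappa)$ and $J=\lceil\log(3\kappa)\rceil$. Repeat at most $\lfloor1296\kappa^2\rfloor+1$ times:
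> 1. Let $z$ be the centroid of $K_w$ and set $h=\mathsf{Scale}(z,\tau)$.
> 2. For $\rho=2^Jh,\ 2^{J-1}h,\dots,h/2$, in this order, compute
> $$\hat v=\big(z-\mathsf{Project}(z+\rho w,\ 4\kappa\rho,\ \theta/(4\kappa))\big)/\rho .$$
> As soon as $\|\hat v\|\ge1/8$, set $w\leftarrow w+\hat v/2$ and start the next round.
> 3. If there was no update, return $K_w$.

## 4 Convergence analysis of the normal-learning method

### 4.1 Upper bounds

Write $\ell=\log(2\kappa)\log(\kappa/\delta)$. This quantity depends on neither $\epsilon$ nor $n$.

**Theorem 1.** *Algorithm 1 makes*

$$\mathcal O\big(\kappa^2\nu\,[\log\log(D/\epsilon)+\ell\,]\big)$$

*calls. With probability at least $1-\delta$, its output satisfies $d(z)\le\epsilon$, and hence $\mathrm{Gap}(z,F,X)\le C_F\epsilon$.*

**Remark 1.** The growth condition (2.2) alone cannot give this rate. It holds for $F(x)=\mathrm{sign}(x-x^*)$ on $[0,D]$, with $\mathrm{sign}(0)=1$. There each call returns one bit, so $\Omega(\log(D/\epsilon))$ calls are needed. The gain comes from (2.1), which ties $S$ to the known geometry of $X$.

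**Theorem 2.** *Algorithm 2 makes*

$$\mathcal O\big(\kappa^2\nu\log\log(nD/\epsilon)+\kappa^6\nu\,\ell\big)$$

*calls. With probability at least $1-\delta$, its output $\hat S$ is within Hausdorff distance $\epsilon$ of $X_F^*$.*

**Corollary 1.** *Let $Z=\{x\in X:\mathrm{dist}(x,\hat S)\le\epsilon\}$. On the success event of Theorem 2, the following holds for every $\epsilon_o>0$ and every monotone $H$ with $\|H\|\le C_H$ and $\|H(x)-H(y)\|\le L_H\|x-y\|+M_H$, observed through an unbiased oracle of variance at most $\sigma_H^2$. Stochastic mirror-prox on $Z$ makes no calls to $F$ and*

$$\mathcal O\big(1+L_HD^2/\epsilon_o+(M_H+\sigma_H)^2D^2/\epsilon_o^2\big)$$

*calls to $H$. Its output $\bar x$ satisfies*

$$\mathrm{Gap}(\bar x,F,X)\le2C_F\epsilon,\qquad \mathrm{Gap}(\bar x,H,X_F^*)\ge-2C_H\epsilon,\qquad \mathbb E[\mathrm{Gap}(\bar x,H,X_F^*)\mid\hat S]\le\epsilon_o.$$

The order $\epsilon_o^{-2}$ is already necessary when $F\equiv0$ [17].

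**Theorem 3.** *The set $S$ can be recovered exactly, with probability at least $1-\delta$, using*

*(a) $\mathcal O(\kappa^2\nu\,n\log(2\kappa)+\kappa^6\nu\,\ell)$ calls in general;*

*(b) $\mathcal O(\kappa^2\nu\,[\log\log(4+L_FD/\alpha)+\ell\,])$ calls if $\|F(x)-F(y)\|\le L_F\|x-y\|+M_F$ with $L_F$ known and $M_F\le\alpha/6$.*

**Remark 2.** If $\sigma_F=0$, the procedures are deterministic and never fail. With noise, the guarantees in [14] are stated in expectation. Taking $\delta=\epsilon/D$ converts ours to that form, with $\mathcal O(\log(D/\epsilon)+\log\log(4n))$ inner calls for fixed $\kappa$ and $\nu$.

### 4.2 Lower bounds

The bounds below hold for every randomized method that has a fixed budget of calls and succeeds with probability at least $2/3$ on every instance.

**Theorem 4.** *Let $\kappa\ge32$, $\sigma_F\ge0$ and $\Lambda=\log(D/\epsilon)\ge144$. There is a polytope of diameter $D$, in dimension $\mathcal O(\kappa^2\log(\nu\Lambda))$, on which finding $x$ with $d(x)\le\epsilon$ requires*

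$$\Omega\Big(\big(1+\sigma_F^2/\alpha^2\big)\,\kappa^2\log\big(1+\Lambda/\kappa^2\big)\Big)$$

*calls. By Lemma 1, the same bound applies to achieving $\mathrm{Gap}(x,F,X)\le\alpha\epsilon$.*

**Remark 3.** Suppose $\sigma_F\ge C_F$ and $\delta=1/3$. Once $\log\Lambda\ge\log^2\kappa$, Theorems 1 and 4 agree up to an absolute constant. The dimension-free complexity is then

$$\Theta\Big(\frac{C_F^2\sigma_F^2}{\alpha^4}\log\log\frac D\epsilon\Big).$$

Restarting $\mathsf{Project}$ with $r=D,D/2,\dots$ and $\theta=1/2$ costs $\mathcal O(\nu\Lambda\log\Lambda)$ calls. The better of this scheme and Algorithm 1 matches Theorem 4 within a factor $\mathcal O(\log^2\kappa)$ for every $\Lambda\ge144$. So restarting is nearly optimal for the first $\kappa^2$ binary digits, and convergence is doubly exponential afterwards.

**Theorem 5.** *Fix $\kappa\ge32$ and $\sigma_F/\alpha\ge0$. Up to constants depending only on these two numbers, the worst-case number of calls over sets $X\subset\mathbb R^n$ of diameter $D$ is*

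- *$\Theta(\min\{n,\log\log(D/\epsilon)\})$ for a point within $\epsilon$ of $X_F^*$;*
- *$\Theta(\min\{n,\log\log(nD/\epsilon)\})$ for a set within Hausdorff distance $\epsilon$ of $X_F^*$.*

## 5 Conclusion and discussion

Under weak sharpness, the inner level of a nonsmooth stochastic BVI can be solved once, for all outer operators, at doubly logarithmic cost. This cost is optimal in both the accuracy and the dimension.

These are oracle-complexity results with large constants, and we report no experiments. Algorithm 1 accesses $X$ only through projections and linear minimization. Algorithm 2 needs the centroid of $K_w$, and we make no claim that this can be computed in polynomial time. The additive term $\kappa^6\nu\ell$ has not been optimized. For exact oracles, our bounds leave the coefficient of $\log\log(1/\epsilon)$ between $\kappa^2$ and $\kappa^4$.

## A Appendix

### A.1 Analysis of Lemma 1

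For $s\in X_F^*$, Definition 1 and monotonicity give

$$0\le\phi(s)\le\langle F(s),s-x^*\rangle\le0.$$

So $\phi$ vanishes on $S$. Since $\phi\ge d$ on $X$, we have $S=\{x\in X:\phi(x)=0\}$, which is convex. Choosing $s=\mathrm{proj}_S(x)$ gives the upper bound in (2.1).

For $s\in X_F^*$ we have $\langle F(x),x-s\rangle\ge\langle F(s),x-s\rangle\ge d(x)$. This extends to $s\in S$ by continuity in $s$, which proves (2.2).

Finally, $\mathrm{Gap}(x,F,X)\ge\phi(x)\ge d(x)$. For $y\in X$ and $s=\mathrm{proj}_S(x)$, (2.2) gives $\langle F(y),x-y\rangle\le\langle F(y),x-s\rangle\le\kappa d(x)$. ∎

### A.2 Analysis of the subroutines

Call $y\in X$ a *target* for $(q,r)$ if $\|y-q\|\le\kappa r$ and

$$\langle rF(x)+y-q,\ x-y\rangle\ge0\qquad\forall x\in X.\tag{A.1}$$

**Lemma 4.**

*(a) If $y$ is a target, then (3.1) satisfies $\mathbb E\|x_{T+1}-y\|^2\le4\nu r^2/T$.*

*(b) If $d(q)\le r$, then $\mathrm{proj}_S(q)$ is a target.*

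*(c) If $q\in X$, there is a target $y$ with $\|y-q\|\ge\min\{r,d(q)\}$.*

*Proof.* (a) Let $\zeta_k=r\mathfrak F(x_k,\xi_k)+y-q$. Since the projection is nonexpansive,

$$k^2\|x_{k+1}-y\|^2\le(k-1)^2\|x_k-y\|^2-2(k-1)\langle\zeta_k,x_k-y\rangle+\|\zeta_k\|^2.$$

By (A.1) the inner product has nonnegative expectation. Also $\mathbb E\|\zeta_k\|^2\le(r\sqrt\nu+\kappa r)^2\le4\nu r^2$. Summing over $k\le T$ proves the claim.

(b) With $y=\mathrm{proj}_S(q)$ we have $\|y-q\|\le r$ and

$$\langle y-q,x-y\rangle\ge\langle y-q,x-\mathrm{proj}_S(x)\rangle\ge-r\,d(x).$$

Adding $r$ times (2.2) gives (A.1).

(c) We use the Debrunner–Flor theorem [7]: for monotone $A$ and continuous $g$ on a compact convex set $X$, some $y\in X$ satisfies $\langle A(x)-g(y),x-y\rangle\ge0$ for all $x\in X$. Taking $A=rF$ and $g(y)=q-y$ gives (A.1). Putting $x=q$ in (A.1) gives $\|y-q\|\le\kappa r$.

If $y\in S$, then $\|y-q\|\ge d(q)$. Otherwise let $x$ be the midpoint of $y$ and $\mathrm{proj}_S(y)$. By (2.2), $\langle F(x),x-y\rangle\le-\|x-y\|<0$. Then (A.1) forces $\|y-q\|\ge r$. ∎

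**Proof of Lemma 2.** Make $\lceil8\ln(1/\delta)\rceil$ independent runs of (3.1), each of length $\lceil144\nu/\theta^2\rceil$. By Lemma 4 and Markov's inequality, each ends within $\theta r/3$ of $\mathrm{proj}_S(q)$ with probability at least $3/4$. By Hoeffding's inequality, a strict majority does so with probability at least $1-\delta$.

Return an endpoint that has a strict majority of the endpoints within distance $2\theta r/3$, or any endpoint if none does. On the event above such an endpoint exists. Two strict majorities intersect, so it is within $\theta r$ of $\mathrm{proj}_S(q)$. ∎

**Proof of Lemma 3.** Define a *comparison* at $r>0$ as follows. If $r\le\tau$, answer "up". Otherwise run (3.1) with $q=z$ for $\lceil2560\nu\rceil$ steps. Answer "up" if the endpoint is farther than $3r/4$ from $z$, and "down" if not.

By Lemma 4(a), the endpoint is at distance less than $r/4$ from any given target with probability at least $39/40$. With this probability, Lemma 4(c) gives "up" when $r\le\bar d$, and Lemma 4(b) gives "down" when $r\ge2\bar d$. Call an answer *wrong* if it violates one of these two rules.

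Start with the uniform probability density on $U$. At each step, take a median $\mu$ of the density and compare at $r=2^\mu$. Multiply the density by $3/2$ on the indicated side of $\mu$ and by $1/2$ on the other side. The total mass remains 1. Make $R$ steps, where $R$ is the least odd integer above $14\ln|U|+800\ln(1/\delta)$. Return $h=2^{\bar\mu+1}$, where $\bar\mu$ is the median of the $R$ points $\mu$.

By the Azuma–Hoeffding inequality, at most $R/20$ answers are wrong, except with probability $e^{-R/800}\le\delta$. Let $\Pi\le1$ be the product of the masses of $[t-1,t]$ and $[t+1,t+2]$. Initially $\Pi=|U|^{-2}$.

An answer that is not wrong multiplies $\Pi$ by $9/4$ if $\mu\notin[t-1,t+2]$, and by at least $3/4$ otherwise. A wrong answer multiplies it by at least $1/4$, so it loses at most a further factor of $9$. If half or more of the points $\mu$ lay outside $[t-1,t+2]$, we would end with

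$$\Pi\ge|U|^{-2}(27/16)^{R/2}\,9^{-R/20}\ge|U|^{-2}e^{0.15R}>1,$$

which is impossible. Hence $\bar\mu\in[t-1,t+2]$, so $h\in[\bar d,8\bar d]$. ∎

### A.3 Analysis of Theorem 1

We show that if all earlier subroutine calls succeeded, then the precondition of the next one holds. By a union bound we may therefore assume that all calls succeed. The same reasoning applies in Section A.4.

If the algorithm returns at step 2, then $d(z)\le h\le8\tau=\epsilon$.

Otherwise $\bar d\ge h/8>\tau$, so $h/8\le d(z)\le h$. By induction,

$$d(y_i)\le2^{-i}h,\qquad\|y_{i+1}-y_i\|\le\tfrac32\,2^{-i}h.$$

Thus $u=(z-y_J)/h$ has $\|u\|\le3$. The choice of $z$ gives $\langle w,u\rangle\le0$. By (2.1),

$$\langle c,u\rangle=\frac{\phi(z)-\phi(y_J)}h\ge\frac18-\kappa2^{-J}\ge\frac1{16}.$$

After $k$ updates we have $\|w\|^2\le9k$ and $\langle c,w\rangle\ge k/16$. Hence $k/16\le3\kappa\sqrt k$, that is, $k\le2304\kappa^2$. The algorithm therefore returns within its round limit.

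By Lemmas 2 and 3, each round costs $\mathcal O(\nu[\log\log(D/\epsilon)+\ell])$ calls. ∎

### A.4 Analysis of Theorem 2 and Corollary 1

**Lemma 5.** *Let $w\in\mathbb R^n$.*

*(a) For each $z\in K_w$ there is $s\in S$ with $\|z-s\|\le\phi(z)$ and $\langle w,z-s\rangle\le\phi(z)/3$.*

*(b) For each $s\in X$ there is $x\in E_w$ with $\langle w,s-x\rangle\ge\|s-x\|/3$.*

*(c) If $\|w-c\|\le1/3$, then $K_w=S$.*

*Proof.* (a) For $z\in E_w$, take $s=\mathrm{proj}_S(z)$ and use $d\le\phi$. Both inequalities are preserved under convex combinations, because $\phi$ is affine and $S$ is convex.

(b) Let $x$ minimize $\langle w,\cdot\rangle+\frac13\|\cdot-s\|$ over $X$. Comparison with $s$ gives the inequality. Comparison with any $y\in X$, together with the triangle inequality, gives $x\in E_w$.

(c) For $s\in S$ and $y\in X$ we have $\langle w,y-s\rangle\ge\phi(y)-\frac13\|y-s\|$, so $S\subseteq E_w$. For $x\in E_w$,

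$$d(x)\le\langle c,x-\mathrm{proj}_S(x)\rangle\le\tfrac13d(x)+\tfrac13d(x),$$

so $x\in S$. ∎

The next lemma shows that the test at the centroid gives either progress or a certificate.

**Lemma 6.** *Let $z$ be the centroid of $K_w$. For $\rho>0$ put $y=\mathrm{proj}_S(z+\rho w)$ and $v=v(\rho)=(z-y)/\rho$.*

*(a) $\|v(\rho)\|\le2\|v(2\rho)\|$.*

*(b) If $\|v\|\le2/3$ or $\rho\ge3\phi(z)$, then $\langle c-w,v\rangle\ge\|v\|^2/2$.*

*(c) If $\|v\|\le1/6$ and $\|w\|\le2\kappa$, then $K_w$ and $S$ are within Hausdorff distance $12n\kappa^2\rho$.*

*Proof.* (a) The point $y$ minimizes $\frac1{2\rho}\|\cdot-z\|^2-\langle w,\cdot\rangle$ over $S$. Adding the optimality inequalities for $\rho$ and $2\rho$ shows that $\|y-z\|$ at $\rho$ is at most its value at $2\rho$.

(b) The projection property says that

$$\langle w+v,\ s-y\rangle\le0\qquad\forall s\in S.\tag{A.2}$$

Take $s$ from Lemma 5(a) and write $s-y=\rho v-(z-s)$. Then

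$$\rho\langle w,v\rangle+\rho\|v\|^2\le\langle w+v,z-s\rangle\le\phi(z)\big(\tfrac13+\|v\|\big).$$

Since $\rho\langle c,v\rangle=\phi(z)$, we obtain

$$\langle c-w,v\rangle\ge\|v\|^2+\frac{\phi(z)}\rho\Big(\frac23-\|v\|\Big).$$

This proves the claim when $\|v\|\le2/3$. If $\|v\|>2/3$ and $\rho\ge3\phi(z)$, the right side is at least $\|v\|^2-\|v\|/3\ge\|v\|^2/2$.

(c) We have $d(z)\le\|z-y\|\le\rho/6$, so $\phi(z)\le\kappa\rho/6$. The Minkowski–Radon theorem [11] states that the centroid $z$ of a compact convex set $K\subset\mathbb R^n$ satisfies

$$x^-:=z+(z-x)/n\in K\qquad\forall x\in K.$$

For $x\in K_w$, the inequality $\phi(x^-)\ge0$ gives

$$d(x)\le\phi(x)\le(n+1)\phi(z)\le n\kappa\rho/3.$$

Conversely, let $s\in S$ and take $x\in E_w$ from Lemma 5(b). With $\lambda=1/(n+1)$, put

$$z'=z+\lambda(s-x)=\lambda s+(1-\lambda)x^-\in X.$$

Then $d(z')\le\phi(z')=\phi(z)-\lambda\phi(x)\le\kappa\rho/6$. Using (A.2) at $\mathrm{proj}_S(z')$ and $\|w+v\|\le3\kappa$, we get

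$$\frac\lambda6\|s-x\|\le\lambda\langle w+v,s-x\rangle=\langle w+v,z'-z\rangle\le3\kappa\big(d(z')+\|y-z\|\big)\le\kappa^2\rho .$$

Hence $\mathrm{dist}(s,K_w)\le6(n+1)\kappa^2\rho\le12n\kappa^2\rho$. ∎

**Proof of Theorem 2.** We maintain the invariant $\|w-c\|\le\kappa$, which holds at $w=0$ and implies $\|w\|\le2\kappa$. Every $\rho$ in step 2 is at least $h/2$, so

$$d(z+\rho w)\le h+2\kappa\rho\le4\kappa\rho.$$

Lemma 2 therefore applies and gives $\|\hat v-v(\rho)\|\le\theta\le1/648$.

Suppose an update occurs at $\rho$, and write $v=v(\rho)$. Then $\|v\|\ge1/8-\theta\ge1/9$. If $\rho=2^Jh$, then $\rho\ge3\kappa h\ge3\phi(z)$. Otherwise there was no update at $2\rho$, and Lemma 6(a) gives $\|v\|\le2(1/8+\theta)<2/3$. In both cases Lemma 6(b) yields

$$\|w+v/2-c\|^2\le\|w-c\|^2-\|v\|^2/4\le\|w-c\|^2-1/324.$$

Since $\|w-c\|\le\kappa$, this implies $\|w+v/2-c\|\le\|w-c\|-\theta$. The actual update thus lowers $\|w-c\|$ by at least $\theta/2$. The invariant is preserved, and there are at most $2\kappa/\theta=1296\kappa^2$ updates.

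In the round without an update, $\|v(h/2)\|<1/6$. Hence $d(z)\le h/12<\bar d$, which forces $\bar d=\tau$ and $h/2\le4\tau$. Lemma 6(c) bounds the Hausdorff distance by $48n\kappa^2\tau=\epsilon$.

Each round makes one call to $\mathsf{Scale}$, which costs $\mathcal O(\nu[\log\log(nD/\epsilon)+\ell])$. It also makes at most $J+2$ calls to $\mathsf{Project}$, which together cost $\mathcal O(\kappa^4\nu\ell)$. ∎

**Proof of Corollary 1.** The set $Z$ is compact and convex, it contains $S$, and $d\le2\epsilon$ on it. Lemma 1 and the Cauchy–Schwarz inequality give the first two bounds for every point of $Z$.

By [13], $T$ steps of stochastic mirror-prox on $Z$ give $\bar x\in Z$ with

$$\mathbb E\,\mathrm{Gap}(\bar x,H,Z)=\mathcal O\big(L_HD^2/T+(M_H+\sigma_H)D/\sqrt T\big).$$

Since $X_F^*\subseteq Z$, the same bound holds for $\mathrm{Gap}(\bar x,H,X_F^*)$. ∎

### A.5 Analysis of Theorem 3

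(a) Let $\mathcal S$ be the family of nonempty closed convex sets $S'\subseteq X$ for which some $c'$ with $\|c'\|\le\kappa$ satisfies

$$\langle c',x-s\rangle\ge\mathrm{dist}(x,S')\qquad\forall x\in X,\ s\in S'.$$

This family is known to the method and contains $S$.

Take two members $S',S''$ with vectors $c',c''$. For $s''\in S''$ and $s'=\mathrm{proj}_{S'}(s'')$ we have $\langle c'-c'',s''-s'\rangle\ge\|s''-s'\|$. So $\|c'-c''\|<1$ implies $S''\subseteq S'$, and by symmetry $S'=S''$. A volume comparison now gives $|\mathcal S|\le(2\kappa+1)^n$.

Run Algorithm 2 with $\epsilon$ smaller than half the least Hausdorff distance between distinct members of $\mathcal S$. In each call to $\mathsf{Scale}$, the number $t$ is one of at most $|\mathcal S|$ known values, so we may take $|U|\le3|\mathcal S|$. This gives the stated cost. Return the unique member of $\mathcal S$ within $\epsilon$ of the output.

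(b) Run Algorithm 1 with $\epsilon=\min\{D/4,1/(24L_F)\}$ and failure probability $\delta/2$. Some $x^*\in X_F^*$ lies within $2\epsilon$ of its output $z$. For $c=F(x^*)$ we then have $\|F(z)-c\|\le1/12+1/6=1/4$.

Apply the majority rule from the proof of Lemma 2 to averages of $\mathcal O(\nu)$ samples at $z$. With $\mathcal O(\nu\log(1/\delta))$ calls, this gives $w$ with $\|w-F(z)\|\le1/12$, except with probability $\delta/2$. Then $K_w=S$ by Lemma 5(c). ∎

### A.6 Analysis of Theorem 4

Let $p=900/(900+\sigma_F^2)$. Theorem 4 follows from the next statement.

**Proposition 1.** *Let $1\le m\le(\kappa/32)^2$ and $N\ge16$ be integers, and let $\epsilon\le D\,2^{-9mN}$. There is a polytope of diameter $D$, in dimension $\mathcal O(m\log(mN/p))$, on which finding $x$ with $d(x)\le\epsilon$ requires more than $T_0=m\ln N/(4p)$ calls.*

Indeed, take $m=\min\{\lfloor(\kappa/32)^2\rfloor,\lfloor\Lambda/144\rfloor\}$ and $N=\lfloor\Lambda/(9m)\rfloor\ge16$. Whichever term attains the minimum, $m\ln N=\Omega(\kappa^2\log(1+\Lambda/\kappa^2))$.

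The construction has $m$ blocks, each much smaller than the one before. Each block hides one of $N$ scales and reveals nothing until the earlier blocks are solved.

**One block.** Let $N'=4\lceil T_0\rceil$. A *label* $a=(j,k)\in\{1,\dots,N\}\times\{1,\dots,N'\}$ consists of a scale index $j$ and a key $k$. Choose a unit vector $e$ and unit vectors $u_a\perp e$ with $|\langle u_a,u_b\rangle|\le1/4$ for $a\ne b$. Normalized random sign vectors achieve this in dimension $\mathcal O(\log(NN'))$. Put

$$r_a=8^{-j},\qquad v_a=r_a(e+u_a),\qquad Y=\mathrm{conv}\{v_a\},$$

$$y_0=\langle e,y\rangle,\qquad\psi_a(y)=\langle e-2u_a,\ y-v_a\rangle .$$

For $b\ne a$ we have

$$r_a+\tfrac12r_b\le\psi_a(v_b)\le r_a+\tfrac32r_b,\qquad\|v_b-v_a\|\le\sqrt2\,(r_a+r_b).$$

Taking convex combinations gives, on $Y$,

$$\frac{\|y-v_a\|}{2\sqrt2}\le\psi_a(y)\le r_a+\tfrac32y_0.\tag{A.3}$$

For $b\neq a$ we also have

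$$\|v_a-v_b\|\ge\psi_a(v_b)/\sqrt5>(r_a+r_b)/5.\tag{A.4}$$

Call $[r_a/2,2r_a]$ the *window* of $a$. Different scale indices have disjoint windows. By (A.3),

$$5|y_0-r_a|>\psi_a(y)+r_a/2\quad\text{whenever }y_0\text{ is outside the window of }a.\tag{A.5}$$

Define

$$g_a(y)=\begin{cases}e-2u_a,&\psi_a(y)\ge5|y_0-r_a|,\\ 5\,\mathrm{sign}(y_0-r_a)\,e,&\text{otherwise.}\end{cases}$$

This is a subgradient of $\max\{\psi_a(y),5|y_0-r_a|\}$, so $g_a$ is monotone. It satisfies $\|g_a\|\le5$ and $g_a(v_a)=e-2u_a$.

Finally, define the *gate* $\chi_a(y)=\max\{0,\,1-5\|y-v_a\|/r_a\}$. It is $5\cdot8^N$-Lipschitz. By (A.4), at most one gate is positive at any point.

**The operator.** Let $Q=8^{N+2}$, $\Delta_l=Q^{-2(l-1)}$ and $X=\prod_{l=1}^m\Delta_lY$. Write $x=(\Delta_ly^l)_{l\le m}$. For labels $a_1,\dots,a_m$, define the blocks of $F$ by

$$F^l(x)=6\big[P_l\,g_{a_l}(y^l)+y^l\big],\qquad P_l=\prod_{i<l}\chi_{a_i}(y^i).$$

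Since $\|y^l\|\le\sqrt2/8$, we have $\|F\|\le32\sqrt m\le\kappa$.

To check monotonicity, take $x,\tilde x\in X$ and put $t_l=\|y^l-\tilde y^l\|$ and $\omega_l=\sqrt{\Delta_l}\,t_l$. Each $g_a$ is monotone, and $|P_l-\tilde P_l|\le5\cdot8^N\sum_{i<l}t_i$. Therefore

$$\tfrac16\langle F(x)-F(\tilde x),x-\tilde x\rangle\ge\sum_l\omega_l^2-25\cdot8^N\sum_{i<l}Q^{-(l-i)}\omega_i\omega_l\ge\Big(1-\frac{25\cdot8^N}{Q-1}\Big)\sum_l\omega_l^2\ge0.$$

At $x^*=(\Delta_lv_{a_l})_l$ all $P_l$ equal 1. By (A.3),

$$\langle F(x^*),x-x^*\rangle\ge6\Big(\frac1{2\sqrt2}-\frac{\sqrt2}8\Big)\sum_l\Delta_l\|y^l-v_{a_l}\|\ge\|x-x^*\|.$$

So $x^*$ is a solution, it is unique by monotonicity, and the problem is 1-weakly sharp.

By (A.4), the solutions of different instances are more than $\frac25\,8^{-N}\Delta_m\ge2\cdot2^{-9mN}$ apart. The diameter of $X$ is below 1. Dilating the domain to diameter $D$, with the values of $F$ unchanged, preserves all the assumptions. After this dilation, no point is within $\epsilon$ of two solutions.

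**The oracle.** At a query, let $l$ be the first block with $\chi_{a_l}(y^l)=0$. Return $F(x)$ with the term $P_l\,g_{a_l}(y^l)$ multiplied by $\xi/p$, where $\xi\sim\mathrm{Bernoulli}(p)$. If there is no such block, return $F(x)$. This oracle is unbiased, and its variance is at most $900(1-p)/p=\sigma_F^2$.

**Proof of Proposition 1.** Consider a method with $T\le T_0$ calls and fix its internal randomness. Draw the labels $a_l=(j_l,k_l)$ independently and uniformly.

We compare the real run with a *censored* run that uses the same samples $\xi$ and keeps a counter $l$, initially 1. While $l\le m$, the censored oracle follows the real rule with $\chi_{a_l}$ replaced by 0. Its answer then depends on the labels only through $a_1,\dots,a_{l-1}$, unless $\xi=1$ and $P_l>0$.

In that exceptional case, record whether $y_0^l$ is *below*, *above* or *inside* the window of $a_l$. In the first two cases $g_{a_l}(y^l)$ equals $-5e$ or $5e$ by (A.5). In the third case, increase the counter after answering. Once $l>m$, the answers are the real ones.

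*The two runs rarely differ.* For each call and each $l$, consider the event that the counter equals $l$ at this call. This event, and the query made on it, do not depend on the key $k_l$. At most one gate is positive at any point, so the suppressed gate is positive at a given call with probability at most $1/N'$. The runs therefore differ with probability at most $T/N'\le1/4$.

*The censored run rarely succeeds.* Fix the keys and the samples, and let $T'$ be the number of calls with $\xi=1$. The censored run is determined by one of the three symbols at each such call, with "below" recorded by convention when no symbol is needed. This is because "inside", together with the query, identifies $j_l$ and hence $a_l$.

Thus the $N^m$ choices of $(j_1,\dots,j_m)$ produce at most $3^{T'}$ outputs, and each output is correct for at most one choice. The censored run succeeds with probability at most

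$$N^{-m}\,\mathbb E\,3^{T'}=N^{-m}(1+2p)^T\le N^{-m/2}\le1/4 .$$

So the real run succeeds with probability at most $1/2<2/3$. ∎

### A.7 Analysis of Theorem 5

The upper bounds are Theorems 1, 2 and 3(a).

At least one call is always needed, as the two constant operators $\pm e$ on a segment of length $D$ show. Apply Proposition 1 with $m=1$ and with $N$ as large as $n$ and $\epsilon$ allow. This gives $\Omega(\min\{n,\log\log(D/\epsilon)\})$ for both tasks. It remains to show that set recovery needs $\Omega(\log\log n)$ calls, even with an exact oracle and $\epsilon=D/4$.

Use one block $Y$ with $N\ge16$ scales and a single key, so that the labels are $j=1,\dots,N$. Let $\Sigma$ be the standard simplex in $\mathbb R^{M}$, where $M=64^N$. Put $X=Y\times\Sigma$, whose diameter is below 2. For $j\le N$ and $i\le M$ define

$$f(y,\pi)=\max\{\psi_j(y)+\pi_i,\ 5|y_0-r_j|\}.$$

Let $F$ be three times a subgradient of an active piece, choosing the first piece in a tie. Then $F$ is monotone and $\|F\|\le15$.

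Let $S_{j,i}=\{v_j\}\times\{\pi\in\Sigma:\pi_i=0\}$. On this set $F$ is the gradient of $3(\psi_j+\pi_i)$. By (A.3),

$$3(\psi_j(y)+\pi_i)\ge\|y-v_j\|+\sqrt2\,\pi_i\ge\mathrm{dist}((y,\pi),S_{j,i}).$$

Together with monotonicity, this shows that $X_F^*=S_{j,i}$ and that the problem is 1-weakly sharp. Solution sets with different $i$ are at Hausdorff distance at least $1>2\epsilon$. As before, dilation gives any prescribed diameter.

Draw $(j,i)$ uniformly, and fix the internal randomness of a method with $T\le\log N-3$ calls. Simulate the method with the two-valued answers $(15\,\mathrm{sign}(y_0-r_j)e,\,0)$. We bound three probabilities.

- The simulated decision tree has fewer than $2^T\le N/8$ queries. So one of them lies in the window of $j$ with probability at most $1/8$.
- The simulated run does not depend on $i$, and each query has at most $2\cdot8^N$ coordinates of $\pi$ that are at least $8^{-N}/2$. So some query has $\pi_i\ge8^{-N}/2$ with probability at most $2T8^{-N}\le1/8$.
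- The simulated output does not depend on $i$, so it is correct with probability at most $1/M$.

Outside the first two events, (A.5) shows that the simulated answers are the real ones. The method therefore succeeds with probability at most $1/4+1/M<2/3$. The dimension is $64^N+\mathcal O(\log N)$, so $\Omega(\log\log n)$ calls are necessary. ∎

## References

[1] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[2] R. I. Boţ, E. Chenchene, E. R. Csetnek, D. A. Hulett. Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819.

[3] J. V. Burke, M. C. Ferris. Weak sharp minima in mathematical programming. *SIAM J. Control Optim.*, 1993.

[4] M. V. Burnashev, K. Sh. Zigangirov. An interval estimation problem for controlled observations. *Probl. Inf. Transm.*, 1974.

[5] Y. Carmon, O. Hinder. Making SGD parameter-free. *COLT*, 2022.

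[6] V. Charisopoulos, D. Davis. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611.

[7] H. Debrunner, P. Flor. Ein Erweiterungssatz für monotone Mengen. *Arch. Math.*, 1964.

[8] P. Dvurechensky, A. Ebner, J. C. Schnebel, S. Shtern, M. Staudigl. Stochastic variance reduced extragradient methods for solving hierarchical variational inequalities. arXiv:2602.13510.

[9] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 1974.

[10] M. P. Friedlander, P. Tseng. Exact regularization of convex programs. *SIAM J. Optim.*, 2007.

[11] B. Grünbaum. Measures of symmetry for convex sets. *Proc. Sympos. Pure Math.* 7, 1963.

[12] A. N. Iusem, A. Jofré, P. Thompson. Incremental constraint projection methods for monotone stochastic variational inequalities. arXiv:1703.00272.

[13] A. Juditsky, A. Nemirovski, C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. *Stochastic Systems*, 2011.

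[14] M. Khalafi, D. Boob. Regularized operator extrapolation method for stochastic bilevel variational inequality problems. arXiv:2505.09778.

[15] P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 1979.

[16] P. Marcotte, D. Zhu. Weak sharp solutions of variational inequalities. *SIAM J. Optim.*, 1998.

[17] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[18] A. B. J. Novikoff. On convergence proofs on perceptrons. *Proc. Symp. Math. Theory of Automata*, 1962.

[19] S. Samadi, F. Yousefian. Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. *SIAM J. Optim.*, 2025.

[20] T. Yang, Q. Lin. RSG: Beating subgradient method without smoothness and strong convexity. *J. Mach. Learn. Res.*, 2018.

[21] Z. Zhou, P. Mertikopoulos, N. Bambos, S. Boyd, P. Glynn. On the convergence of mirror descent beyond stochastic convex programming. arXiv:1706.05681.
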